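# Evolution Strategies with Additive Noise and Heavy-Tailed Mutations: Exact Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Astete-Morales, Cauwet and Teytaud showed that, under additive noise, an Evolution Strategy whose step-size scales as its distance to the optimum cannot have a Simple Regret slope better than $-1/2$. They normalize the variance of the mutations and regard this as harmless, but it excludes Cauchy and Lévy mutations. We keep their step-size condition and determine the best slope for every tail index $\nu<2$, with matching upper and lower bounds.

With Cauchy mutations on sphere functions, the best slope is $-2/3$ if bounded populations are ranked, $-4/5$ if all past points are ranked, and $-1$ if fitness values or mirrored mutations are used. We also obtain the exact slope for every polynomial population size, and for every order of smoothness above two.

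## 1 Introduction

Evolution Strategies (ESs) are often applied to noisy objective functions. Their speed is then limited by their habit of sampling close to their current guess.

**Black-Box Noisy Optimization.** An algorithm submits a point $x$ and receives $f(x)+\omega$, where $\omega$ is an independent standard Gaussian variable. Its *slope* is $-\alpha$ if its error after $n$ evaluations is $O(n^{-\alpha})$.

### 1.1 Evolution Strategies

An ES produces an offspring $\tilde x+\sigma\Psi$ from a parent $\tilde x$, a step-size $\sigma$ and a random mutation $\Psi$. The bound $\alpha\le 1/2$ of [1] rests on two hypotheses:

- $\sigma$ is at most of the order of the distance to the optimum, in mean square [1, Eq. 10];
- $\mathbb E\|\Psi\|^2=d$ [1, Eq. 9].

The authors discuss the first at length, and suggest violating it with large mutations as in [2]. They treat the second as a choice of units. However, the Cauchy and Lévy mutations of [15, 11] have infinite variance. *How fast can an ES be if it obeys the step-size condition but uses such mutations?*

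### 1.2 Typical convergence behaviour

**Rates with heavy tails and no noise.** Spherical Cauchy and Gaussian mutations give the same order of local convergence [13]. The benefit of isotropic heavy tails has been questioned even on multimodal functions [7]. Mirrored sampling, which evaluates both $\tilde x+\sigma\Psi$ and $\tilde x-\sigma\Psi$, improves rates by constant factors [3].

**Rates with noise and distant sampling.** Lower bounds under locality assumptions appear in [1, 6]. Without locality, the slope $-1$ is reached on quadratic functions, from values [14] or from comparisons [4]. On strongly convex functions of smoothness $\beta$, the optimal exponent is $(\beta-1)/\beta$ [12]; see [16] for the dependence on dimension. These methods use a sampling radius much larger than their error.

**Rates with noise and heavy tails.** We know of no earlier rate for ESs in this case. For $\mathbb P(\|\Psi\|>r)\asymp r^{-\nu}$ with $0<\nu<2$, we prove that the best exponents are as follows.

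| Functions | Information used | Best $\alpha$ | Cauchy ($\nu=1$) |
|---|---|---|---|
| spheres | values, or comparisons of mirrored pairs | $1/\nu$ | $1$ |
| spheres | ranks of all past points | $4/(2+3\nu)$ | $4/5$ |
| spheres | ranks in bounded populations | $2/(2+\nu)$ | $2/3$ |
| smoothness $\beta>2$ | values or ranks | $\dfrac{2(\beta-1)}{2\beta+\nu(\beta-2)}$ | $4/7$ if $\beta=3$ |

All four exponents tend to $1/2$ as $\nu\to2$. For $\nu<2$, ranking has a polynomial cost on spheres, and mirroring brings a polynomial gain. Increasing the population improves the slope only once its size exceeds $n^{\nu/(2+\nu)}$.

The exponent $1/\nu$ is related to the fast convergence of regression with infinite-variance regressors [5]. Our lower bounds use Le Cam's two-point method. The main new step is to bound the information in an adaptive ranking by postponing each evaluation until a comparison needs it.

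### 1.3 Outline of this paper

Section 2 gives the notation. Section 3 defines the algorithms and proves the lower bounds. Section 4 constructs strategies that reach them, and Section 5 concludes.

## 2 Preliminaries

Fix $d\ge2$ and $0<\nu<2$. The $n^{th}$ search point is $x_n\in\mathbb R^d$, and its value is $y_n=f(x_n)+\omega_n$, with $\omega_n$ independent standard Gaussian variables. The recommendation before this evaluation is $\tilde x_n$. Writing $\theta$ for the minimizer of $f$, the Simple Regret is
$$SR_n=\mathbb E f(\tilde x_n)-f(\theta).$$
As in [1], the slope $-\alpha$ is *reached* on a family if each $f$ in it has a constant $C_f$ such that $SR_n\le C_fn^{-\alpha}$ for all $n$.

We use two families.

- $F$ is the family of spheres of [1]: $f(x)=\frac12\|x\|^2-\theta\cdot x$ with $\|\theta\|\le\frac12$.
- For $\beta>2$, put $\ell=\lceil\beta\rceil-1$. Then $S_\beta$ consists of the $C^\ell$ functions with $\frac12I\preceq\nabla^2f\preceq2I$ and $\|\theta\|\le\frac12$, whose partial derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $1$.

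The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3 Theoretical analysis

### 3.1 Formalization of algorithms

**Definition 1 ($\nu$-ES).** *A $\nu$-ES samples $x_n=\tilde x_n+\sigma_n\Psi_n$. The $\Psi_n$ are i.i.d., independent of the noise and of the random seed, with a rotation-invariant density*
$$p(z)\asymp(1+\|z\|)^{-d-\nu}.\tag{1}$$
*The pair $(\tilde x_n,\sigma_n)$, with $\sigma_n\ge0$, is a function of the seed and of the earlier mutations and values. For each $f$ in the family considered, there is a constant $D$ such that*
$$\mathbb E\sigma_n^2\le D\,\mathbb E\|\tilde x_n-\theta\|^2\quad\text{for all }n.\tag{2}$$
*A* mirrored *$\nu$-ES differs in that evaluations $2i-1$ and $2i$ share their parent and step-size, and $\Psi_{2i}=-\Psi_{2i-1}$.*

**Definition 2 (Ranks).** *Let $0\le\kappa\le1$. A non-mirrored $\nu$-ES is* rank-based with population exponent $\kappa$ *if it uses the values only through $\operatorname{sgn}(y_n-y_m)$ for $m\in W_n=\{a_n,\dots,n-1\}$. Here $(a_n)$ is a fixed nondecreasing sequence with $n-a_n=O(n^\kappa)$.*

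**Perimeter covered by the definitions.** Definition 1 is the Simple Evolution Strategy of [1], with Eq. 1 in place of finite variance. It includes multivariate Cauchy and Student mutations and isotropic stable ones. Every mutation drawn costs one evaluation, and the update rules are arbitrary.

In Definition 2, $\kappa=0$ covers populations of fixed size, and $\kappa=1$ allows ranking the whole history.

### 3.2 Lower bounds for heavy-tailed Evolution Strategies

Define
$$\alpha_{\rm val}=\frac1\nu,\qquad
\alpha_{\rm rank}=\max\left\{\frac2{2+\nu},\ \frac{2+\nu+\kappa(2-\nu)}{2+3\nu}\right\},\qquad
\alpha_{\rm sm}=\frac{2(\beta-1)}{2\beta+\nu(\beta-2)}.$$
All three lie in $(1/2,1/\nu]$.

**Theorem 1.** *The slope $-\alpha$ is not reached:*

*(a) on $F$ by any $\nu$-ES, mirrored or not, if $\alpha>\alpha_{\rm val}$;*

*(b) on $F$ by any rank-based $\nu$-ES with population exponent $\kappa$, if $\alpha>\alpha_{\rm rank}$;*

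*(c) on $S_\beta$ by any $\nu$-ES, mirrored or not, if $\alpha>\alpha_{\rm sm}$.*

**Remark 1 (Tightness).** Each critical slope is reached, with no logarithmic loss (Theorem 2).

**Remark 2 (Origin of the exponents).** If offspring are useful up to distance $h$, then locating the optimum within $\delta$ costs about $\delta^{-2-\nu}h^{\nu-2}$ evaluations. In (a), $h=1/\delta$, since a few offspring that far away suffice. In (c), bias imposes $h=\delta^{1/(\beta-1)}$. In (b), $h$ is the distance beyond which an offspring has no competitor of nearly equal fitness.

The proof uses two lemmas. Put $R_n=\|x_n-\theta\|$ and $\tau_n=\sigma_n+\|\tilde x_n-\theta\|$. Let $\mathbb P_n$ and $\mathbb E_n$ denote conditioning on everything that precedes the draw of $\Psi_n$, or of its pair in the mirrored case.

**Lemma 1.** *Under $\mathbb P_n$, the law of $R_n$ has density at most $C\tau_n^\nu r^{-1-\nu}$ on $r>2\tau_n$. For all $r,h>0$,*
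$$\mathbb P_n(R_n>r)\le C(\tau_n/r)^\nu,\qquad \mathbb E_n\min(R_n,h)^2\le C\tau_n^\nu h^{2-\nu}.$$

**Proof:** If $\|x-\theta\|=r>2\tau_n$, then $\|x-\tilde x_n\|\ge r/2$. By Eq. 1, the density of $x_n$ at $x$ is then at most $C\tau_n^\nu r^{-d-\nu}$. This gives the first claim, and the tail bound for $r>2\tau_n$. The tail bound is trivial for smaller $r$. Integrating it against $2r\,dr$ over $[0,h]$ gives the last claim. □

**Lemma 2.** *Consider two functions $f,f'$ and any procedure making a bounded number of adaptive evaluations. Let $V$ be the sum of $\min\{1,(f-f')(x)^2\}$ over the evaluated points. For every event $\mathcal A$ determined by the procedure,*
$$\mathbb P_f(\mathcal A)-\mathbb P_{f'}(\mathcal A)\le\tfrac18+\mathbb P_f(V>\tfrac1{16}).$$

**Proof:** Let $Q$ be the law obtained when the oracle uses $f'$ while the running sum, current point included, is at most $1/16$, and uses $f$ afterwards. The chain rule gives $KL(\mathbb P_f\|Q)\le1/32$. By Pinsker's inequality, the two laws are within $1/8$ in total variation. Since $Q$ and $\mathbb P_{f'}$ agree on $\{V\le1/16\}$,
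$$\mathbb P_{f'}(\mathcal A)\ge Q(\mathcal A,V\le\tfrac1{16})\ge\mathbb P_f(\mathcal A,V\le\tfrac1{16})-\tfrac18.\qquad\square$$

**Proof of Theorem 1:** Suppose that the slope is reached. Decreasing $\alpha$ if necessary, we may assume $\alpha\nu<2$.

*Reduction to two functions.* In each part we specify an uncountable subfamily with distinct minimizers. By strong convexity and Eq. 2, each member satisfies
$$\mathbb E\tau_n^2\le An^{-\alpha}\quad\text{for all }n\tag{3}$$
for some integer $A$. One value of $A$ serves infinitely many members, and their minimizers lie in a bounded set. Among these members there are therefore pairs $f,f'$ with $\delta=\|\theta-\theta'\|$ positive and arbitrarily small. We let $\delta\to0$ along such pairs. No constant below depends on the pair.

Put $N=\lceil(16A/\delta^2)^{1/\alpha}\rceil$, so that $\delta\asymp N^{-\alpha/2}$. For $\mathcal A=\{\|\tilde x_N-\theta\|<\delta/2\}$, Markov's inequality gives
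$$\mathbb P_f(\mathcal A)\ge\tfrac34,\qquad\mathbb P_{f'}(\mathcal A)\le\tfrac14.\tag{4}$$
This contradicts Lemma 2 if $V\to0$ in probability under $f$. From now on, expectations are taken under $f$.

Jensen's inequality gives $\mathbb E\tau_n^\nu\le Cn^{-\alpha\nu/2}$, and $\sum_{n\le N}n^{-\alpha\nu/2}\le CN\delta^\nu$. By Lemma 1, for every $h\ge\delta$,
$$\delta^2\sum_{n\le N}\left(\delta^2+\mathbb E\min(R_n,h)^2\right)\le CN\delta^{2+\nu}h^{2-\nu}.\tag{5}$$

**Part (a).** Use the spheres with $\|\theta\|=1/2$. For two of them,
$$f'(x)-f(x)=(\theta-\theta')\cdot(x-\theta)+\delta^2/2.$$
With $q(r)=\min(1,\delta^2r^2)$, it follows that
$$\min\{1,(f-f')(x_n)^2\}\le2q(R_n)+\delta^4.\tag{6}$$
Eq. 5 with $h=1/\delta$ gives $\mathbb EV\le CN\delta^{2\nu}\asymp N^{1-\alpha\nu}\to0$.

**Part (b).** Use the same spheres. Put
$$T=\log N,\qquad u=(\kappa-\alpha\nu/2)_+,\qquad H=8\sqrt T\,N^{u/(2+\nu)},$$
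and take $\delta$ small enough that $T\ge1$.

*Step 1: postponing evaluations.* Attach to $x_n$ the interval
$$I_n=\left[\tfrac12R_n^2-\delta R_n-T,\ \tfrac12R_n^2+\delta R_n+T\right].$$
The event $\Omega=\{\max_{n\le N}|\omega_n|\le T\}$ has probability tending to $1$. On $\Omega$, we have $y_n-f(\theta)\in I_n$ if the objective is $f$, and $y_n-f'(\theta)\in I_n$ if it is $f'$. Say that $n$ *collides* with $m\in W_n$ if $I_n\cap I_m\ne\emptyset$.

Consider a procedure that knows the pair $f,f'$ and simulates the ES. When $x_n$ is drawn, it acts as follows.

- If $n$ has no collision, nothing is evaluated.
- Otherwise it evaluates $x_n$, together with every point that collides with it and has not yet been evaluated.
- It answers comparisons between colliding points from their values, and all other comparisons from the order of the intervals.

Give $x_m$ the noise $\omega_m$ whenever it is evaluated. This variable has not been used before, so Lemma 2 applies to the simulation. On $\Omega$, the simulated and true runs coincide under either objective. Hence Eq. 4 holds for the simulation up to $o(1)$.

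The quantity $V$ of the simulation is a function of $x_1,\dots,x_N$ alone. It therefore suffices to show that this function has expectation tending to $0$ along the *true* run, where Eq. 3 is available.

*Step 2: charging each evaluation to a new point.* A collision implies $\frac12|R_m^2-R_n^2|\le\delta(R_m+R_n)+2T$. Consequently
$$|R_m-R_n|\le2\delta+\frac{4T}{R_m+R_n}\qquad\text{and}\qquad|R_m-R_n|\le4\sqrt T.\tag{7}$$
The second bound is trivial if $R_m+R_n\le2\sqrt T$, and follows from the first otherwise. If also $R_m>H$, then $R_m/2\le R_n\le3R_m/2$. In that case $q(R_m)\le4q(R_n)$ and $|I_m|\ge\frac23|I_n|$.

The points of $W_n$ that are still unevaluated have pairwise disjoint intervals. Indeed, if $m<m'$ both lie in $W_n$, then $m\in W_{m'}$, so an overlap would have triggered both evaluations at time $m'$.

At most three disjoint intervals of length at least $\frac23|I_n|$ can meet $I_n$. So at most three older points with $R_m>H$ are evaluated at time $n$. Writing $\mathcal C_n$ for the event that $n$ has a collision, Eq. 6 gives
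$$V\le N\delta^4+2\delta^2\sum_{n\le N}\min(R_n,H)^2+26\sum_{n\le N}q(R_n)\mathbf 1_{\mathcal C_n}.\tag{8}$$

*Step 3: distant collisions are rare.* Let $M_n$ be the number of $m\in W_n$ with $R_m>H$, and put $\rho_n^2=4H^2+TM_n$. Both are known before $\Psi_n$ is drawn. We split $\mathbb E_n[q(R_n)\mathbf 1_{\mathcal C_n}]$ into three ranges.

The range $R_n\le2\tau_n$ contributes at most $4\delta^2\tau_n^2$. The range $R_n\le\rho_n$ contributes at most $C\delta^2\tau_n^\nu\rho_n^{2-\nu}$, by Lemma 1.

In the remaining range $R_n>2H$, so by Eq. 7 a collision must involve one of the $M_n$ points. Fix such a point $m$. A collision with it confines $R_n$ to an interval of length at most $4\delta+8T/R_m$, on which $R_n\asymp R_m$. On the part of this interval beyond $\max(2\tau_n,\rho_n)$, the density of $R_n$ is at most $C\tau_n^\nu\rho_n^{-\nu}/R_m$. The contribution of $m$ is thus at most
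$$C\tau_n^\nu\rho_n^{-\nu}\,q(R_m)\left(\frac\delta{R_m}+\frac T{R_m^2}\right)\le C\delta^2T\tau_n^\nu\rho_n^{-\nu},$$
where we used both $q(r)\le\delta r$ and $q(r)\le\delta^2r^2$. Summing over $m$ and using $TM_n\le\rho_n^2$, we obtain
$$\mathbb E_n[q(R_n)\mathbf 1_{\mathcal C_n}]\le C\delta^2\left(\tau_n^2+\tau_n^\nu\rho_n^{2-\nu}\right).\tag{9}$$

*Step 4: summation.* The sequence $m^{-\alpha\nu/2}$ decreases, so its average over $W_n$ is at most its average over $\{1,\dots,n-1\}$, which is $O(n^{-\alpha\nu/2})$. By Lemma 1,
$$\mathbb EM_n\le Cn^{\kappa-\alpha\nu/2}H^{-\nu}\le CN^{2u/(2+\nu)},$$
and so $\mathbb E\rho_n^2\le CH^2$.

The ES may correlate $\tau_n$ with $\rho_n$. Hölder's inequality covers this:
$$\mathbb E[\tau_n^\nu\rho_n^{2-\nu}]\le(\mathbb E\tau_n^2)^{\nu/2}(\mathbb E\rho_n^2)^{1-\nu/2}\le Cn^{-\alpha\nu/2}H^{2-\nu}.$$
The last expression also bounds $\mathbb E\tau_n^2$. Eqs. 5, 8 and 9 now give
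$$\mathbb EV\le CN\delta^{2+\nu}H^{2-\nu}\le CN^{\chi(\alpha)}\log N,$$
where
$$\chi(\alpha)=1-\frac{\alpha(2+\nu)}2+\frac{2-\nu}{2+\nu}\left(\kappa-\frac{\alpha\nu}2\right)_+.\tag{10}$$
The function $\chi$ is the maximum of two decreasing affine functions, whose zeros are the two terms defining $\alpha_{\rm rank}$. Hence $\chi(\alpha)<0$ and $\mathbb EV\to0$.

**Part (c).** We use nested perturbations, a device also used for instance-wise lower bounds in [10]. Fix a unit vector $v$ and a smooth function $\phi$ with $\phi(x)=-v\cdot x$ for $\|x\|\le1/2$ and $\phi(x)=0$ for $\|x\|\ge1$. For $j\ge1$, put $h_j=8^{-j}$ and $\delta_j=\epsilon h_j^{\beta-1}$, with $0<\epsilon\le1/10$.

For each binary sequence $b$, define $\theta_j=\sum_{i<j}b_i\delta_iv$, $\theta=\lim_j\theta_j$, and
$$f_b(x)=\tfrac12\|x\|^2+\sum_jb_j\delta_jh_j\,\phi\!\left(\frac{x-\theta_j}{h_j}\right).$$
The series converges uniformly with its derivatives up to order $\ell$. Since $\|\theta_j-\theta\|\le\frac87\delta_j\le h_j/8$, we have $\nabla f_b(\theta)=0$.

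The derivatives of order at least two of term $j$ are supported in the annulus $3h_j/8\le\|x-\theta\|\le9h_j/8$. These annuli are disjoint. Each term has Hessian $O(\epsilon)$, and its derivatives of order $\ell$ have Hölder constant $O(\epsilon)$. At any two points at most two terms contribute to these derivatives, so the sum satisfies the same bounds. Thus $f_b\in S_\beta$ for small $\epsilon$, and its minimizer is $\theta$.

Suppose $b$ and $b'$ first differ at index $j$. Then $\frac67\delta_j\le\delta\le\frac87\delta_j$, and the terms before $j$ cancel in $f_b-f_{b'}$. Each remaining term $i$ is centred within $\frac87\delta_j$ of $\theta$, vanishes at its centre and is $C\delta_i$-Lipschitz. Therefore
$$|f_b-f_{b'}|(x_n)\le C\delta(R_n+\delta)\mathbf 1\{R_n\le2h_j\}.$$
Eq. 5 with $h=2h_j\asymp\delta^{1/(\beta-1)}$ gives
$$\mathbb EV\le CN\delta^{2+\nu+(2-\nu)/(\beta-1)}=CN\delta^{2/\alpha_{\rm sm}}\to0.\qquad\square$$

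## 4 Tightness of the lower bounds

**Theorem 2.** *The following slopes are reached, with $D=1$ in Eq. 2:*

*(a) $-\alpha_{\rm val}$ on $F$, by a $\nu$-ES, and also by a mirrored $\nu$-ES that only compares the two members of each pair;*

*(b) $-\alpha_{\rm rank}$ on $F$, by a rank-based $\nu$-ES with population exponent $\kappa$;*

*(c) $-\alpha_{\rm sm}$ on $S_\beta$, by a rank-based $\nu$-ES that compares offspring in disjoint pairs.*

All the strategies follow Algorithm 1. There, $\Pi$ is the projection onto the ball of radius $1/2$, and the $\xi_k$ are independent uniform unit vectors.

> **Algorithm 1.** Parameters: $\eta>0$ and $0<\gamma<1$. Put $s_k=\gamma^k$ and $m_1=s_1\xi_1$.
>
> For stages $k=1,2,\dots$:
>
> 1. Recommend $m_k$, and evaluate a prescribed number of offspring with parent $m_k$ and step-size $s_k$.
> 2. Compute a direction $G_k$ from these offspring.
> 3. Set $m_{k+1}=\Pi(m_k-\eta G_k)+s_{k+1}\xi_{k+1}$.

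Within a stage, write $m$ for the parent, $\sigma\le1$ for the step-size and $e=m-\theta$. Always $\|e\|\le2$.

**Lemma 3.** *Suppose that a stage uses $\asymp\sigma^{-2/\alpha}$ evaluations and that, given the past,*
$$e\cdot\mathbb EG\ge c_0\|e\|^2-C_0\sigma^2,\qquad\mathbb E\|G\|^2\le C_0(\|e\|^2+\sigma^2).\tag{11}$$
*Then, for suitable $\eta,\gamma$ depending only on $c_0,C_0$, Algorithm 1 satisfies Eq. 2 with $D=1$ and has $SR_n=O(n^{-\alpha})$.*

**Proof:** Choose $\eta\le c_0/C_0$ with $c_0\eta<1$, and put $u_k=\mathbb E\|m_k-\theta\|^2$. The independent centred term $s_k\xi_k$ gives $u_k\ge s_k^2$, which is Eq. 2. Projection does not increase the distance to $\theta$, so
$$u_{k+1}\le(1-c_0\eta)u_k+Cs_k^2.$$
With $\gamma^2=1-c_0\eta/2$, this implies $u_k\le Cs_k^2$. Stage lengths grow geometrically, so $n\asymp s_k^{-2/\alpha}$ throughout stage $k$. □

To prove Theorem 2, it remains to construct $G$ in each case. Write $z=\sigma\Psi$ for a mutation step. Its density satisfies
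$$p_\sigma(z)\asymp\sigma^\nu(\sigma+\|z\|)^{-d-\nu}.\tag{12}$$
Put $g(t)=\mathbb E\operatorname{sgn}(t+\omega_1-\omega_2)=\operatorname{erf}(t/2)$. For a random vector, $\operatorname{Var}$ denotes the trace of the covariance.

### 4.1 Fast convergence: values and mirrored pairs

**Values.** Let $r=(d+1)(d+2)/2$. Choose $r$ points of the open unit ball at which quadratic interpolation has a unique solution. By continuity, they have small disjoint neighbourhoods $B_1,\dots,B_r$ in that ball such that, for any choice of one point in each, the interpolation matrix has a uniformly bounded inverse.

Put $h=1/\sigma$. By Eq. 12, $\mathbb P(z\in hB_i)\ge c\sigma^{2\nu}$. Draw $r$ batches of $\lceil\sigma^{-2\nu}\rceil$ offspring. With probability $\pi\ge c$, batch $i$ contains a step in $hB_i$ for every $i$.

In that case, interpolate the values at the first such offspring of each batch, and let $G$ be the gradient of the interpolant at $m$. It equals $e$ plus a centred error of variance $O(h^{-2})$. Otherwise put $G=0$. Then $\mathbb EG=\pi e$ and $\mathbb E\|G\|^2\le\|e\|^2+C\sigma^2$, so Lemma 3 applies with $\alpha=1/\nu$.

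**Mirrored pairs.** Draw $J=\lceil\sigma^{-2\nu}\rceil$ pairs $m\pm z_i$, with values $y_i^\pm$. For each $j\ge0$ with $\rho_j:=2^j\sigma\le2$, put
$$\pi_j=\mathbb P(1\le\rho_j\|z\|\le2)\asymp(\sigma\rho_j)^\nu,$$
$$U_j=\frac1{J\pi_j}\sum_{i\le J}\mathbf 1\{1\le\rho_j\|z_i\|\le2\}\frac{z_i}{\|z_i\|}\operatorname{sgn}(y_i^+-y_i^-).$$
Given $z_i$, the sign has mean $g(2e\cdot z_i)$, and $g(t)\asymp\min(1,t)$ for $t\ge0$. By rotation invariance, $\mathbb EU_j$ points along $e$ and has length $t_j\asymp\min(1,\|e\|/\rho_j)$. Moreover,
$$\mathbb E\|U_j\|^2\le t_j^2+(J\pi_j)^{-1}\le t_j^2+C2^{-j\nu}.$$

Fix an integer $r\ge1$ with $(2r+1)\nu>2$. Repeat the experiment $2r+1$ times independently, and set
$$G=\sum_j\rho_j\,U_j^{(0)}\prod_{i=1}^r\left(U_j^{(2i-1)}\cdot U_j^{(2i)}\right).$$
The mean of $G$ points along $e$ and has length $\sum_j\rho_jt_j^{2r+1}$. If $\|e\|\ge\sigma$, the term with $\rho_j\le\|e\|<2\rho_j$ is at least $c\|e\|$. If $\|e\|<\sigma$, we only need $e\cdot\mathbb EG\ge0$. This proves the first half of Eq. 11.

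For the second half, Minkowski's inequality and independence give
$$(\mathbb E\|G\|^2)^{1/2}\le C\sum_j\rho_j\left(t_j^3+2^{-j\nu(r+1/2)}\right)\le C(\|e\|+\sigma).$$
This proves part (a).

### 4.2 Slower convergence: ranks

We begin with pairs of independent offspring. Given $z_1$, the variable $\operatorname{sgn}(y_1-y_2)$ has mean $\Gamma(f(m+z_1))$, where
$$\Gamma(t)=\mathbb E\,g\big(t-f(m+z_2)\big).$$
Each derivative of $\Gamma$ is uniformly bounded. Also $\Gamma'\ge c$ on the range of $f$ over the unit ball around $m$, because $f$ has bounded oscillation there and $\mathbb P(\|z_2\|\le1)\ge c$.

**Spheres, small populations.** Put $\mu=\mathbb E[\|z\|^2\mathbf 1\{\|z\|\le1\}]\asymp\sigma^\nu$ and
$$X=\mu^{-1}z_1\mathbf 1\{\|z_1\|\le1\}\operatorname{sgn}(y_1-y_2).$$
We have $f(m+z)-f(m-z)=2e\cdot z$. Symmetrizing in $z$ and applying the mean value theorem to $\Gamma$ gives $\mathbb EX=Me$, with $cI\preceq M\preceq CI$. Also $\mathbb E\|X\|^2=1/\mu$.

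The average $G$ of $\lceil1/(\sigma^2\mu)\rceil\asymp\sigma^{-2-\nu}$ independent copies of $X$ therefore satisfies Eq. 11. This proves part (b) for $\kappa\le\nu/(2+\nu)$, where $\alpha_{\rm rank}=2/(2+\nu)$.

**Smooth functions.** We use a kernel in the manner of [12]. Let $K$ be a bounded vector-valued function, supported in the unit ball, such that $\int K(u)Q(u)\,du=\nabla Q(0)$ for every polynomial $Q$ of degree at most $\ell$. It exists by Riesz representation in this finite-dimensional space of polynomials.

Put $h=\sigma^{1/(\beta-1)}\in[\sigma,1]$ and
$$X=\frac{K(z_1/h)}{h^{d+1}p_\sigma(z_1)}\operatorname{sgn}(y_1-y_2).$$
On the unit ball around $m$, the derivatives of $f$ of orders $1$ to $\ell$ are bounded uniformly over $S_\beta$. For orders above two, this follows by interpolation between the Hessian bound and the Hölder bound. So the derivatives of order $\ell$ of $\Gamma\circ f$ are uniformly $(\beta-\ell)$-Hölder there, and Taylor's formula gives
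$$\mathbb EX=h^{-1}\int K(u)\,\Gamma(f(m+hu))\,du=\Gamma'(f(m))\nabla f(m)+O(h^{\beta-1}).$$
The error term is $O(\sigma)$, while $e\cdot\nabla f(m)\ge\frac12\|e\|^2$ and $\|\nabla f(m)\|\le2\|e\|$.

By Eq. 12, $\mathbb E\|X\|^2\le C\sigma^{-\nu}h^{\nu-2}$. Averaging $\lceil\sigma^{-2-\nu}h^{\nu-2}\rceil\asymp\sigma^{-2/\alpha_{\rm sm}}$ copies gives Eq. 11. This proves part (c).

**Spheres, large populations.** Let $\kappa>\nu/(2+\nu)$ and $\alpha=\alpha_{\rm rank}$, so that $\kappa>\alpha\nu/2$. Define
$$\lambda=\lceil2\sigma^{-2\kappa/\alpha}\rceil,\qquad h^{2+\nu}=\sigma^{\nu-2\kappa/\alpha}\ge1,\qquad J=\lceil\sigma^{-2}h^{-4}\rceil.$$
A stage consists of $J$ generations of $\lambda$ offspring. The identity $\chi(\alpha)=0$, with $\chi$ as in Eq. 10, reads $\sigma^{-2}h^{-4}=\sigma^{-2(1-\kappa)/\alpha}$. Hence $J\lambda\asymp\sigma^{-2/\alpha}$ and $\lambda\asymp n^\kappa$, as required.

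Let $S=\{3h\le\|z\|\le8h\}$ and $\pi=\mathbb P(z\in S)\asymp(\sigma/h)^\nu$. Then $\lambda\pi\asymp h^2$, and $p_\sigma\asymp\pi h^{-d}$ on $S$. For one generation, put
$$k_{ij}=\mathbf 1\{z_i,z_j\in S\}(z_i-z_j)\Big[\operatorname{sgn}(y_i-y_j)-\operatorname{sgn}(\|z_i\|-\|z_j\|)\Big],$$
$$X=\pi^{-2}\binom\lambda2^{-1}\sum_{i<j}k_{ij}.$$
This is a weighted recombination: each offspring in $S$ is weighted by its rank in fitness minus its rank in mutation length. The first term is the Wilcoxon score of rank regression [9], and the second serves to reduce the variance.

*Mean.* Put $w=z_1-z_2$ and $t=\frac12(\|z_1\|^2-\|z_2\|^2)$, so that $y_1-y_2=t+e\cdot w+\omega_1-\omega_2$. By the symmetry $(z_1,z_2)\mapsto(-z_1,-z_2)$, both $w\operatorname{sgn}(t)$ and $w\,g(t)$ integrate to zero over $S^2$. Thus
$$\mathbb Ek_{12}=\int_0^1M_u\,e\,du,\qquad M_u=\mathbb E\left[\mathbf 1\{z_1,z_2\in S\}\,ww^{\top}g'(t+u\,e\cdot w)\right].$$
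The integrand of $M_u$ is positive semidefinite, so up to constants we may replace each density by $\pi h^{-d}$.

Now substitute $z_i'=z_i+ue$. This preserves $w$ and turns the argument of $g'$ into $\frac12(\|z_1'\|^2-\|z_2'\|^2)$. Since $\|ue\|\le2h$, the new domain contains the centred shell with radii $5h,6h$ and is contained in the one with radii $h,10h$.

Over either shell the integral is a multiple of $I$, by rotation invariance. Using the radial variables $t_i=\frac12\|z_i'\|^2$, which range over an interval of length $\asymp h^2$, its trace is of order
$$h^2\,h^{2d-4}\iint g'(t_1-t_2)\,dt_1\,dt_2\asymp h^{2d}.$$
Hence $c\pi^2I\preceq M_u\preceq C\pi^2I$, and $\mathbb EX=Me$ with $cI\preceq M\preceq CI$.

*Variance.* We have $\|k_{12}\|\le32h$, and $k_{12}\ne0$ requires $|t|\le16h\|e\|+|\omega_1|+|\omega_2|$. Given $z_2\in S$, the variable $\frac12\|z_2\|^2$ has density at most $Ch^{-2}$. With $a=1+h\|e\|$, this gives
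$$\mathbb P(k_{12}\ne0\mid z_1,\omega_1)\le C\,\mathbf 1\{z_1\in S\}\,\pi(a+|\omega_1|)h^{-2}.$$
It follows that
$$\mathbb E\|k_{12}\|^2\le C\pi^2a,\qquad\mathbb E\big\|\mathbb E[k_{12}\mid z_1,\omega_1]\big\|^2\le C\pi^3a^2h^{-2}.$$
Disjoint pairs of offspring are independent, so the usual variance bound for U-statistics [8] gives
$$\operatorname{Var}X\le C\left(\frac{a^2}{\lambda\pi h^2}+\frac a{(\lambda\pi)^2}\right)\le Ca^2h^{-4}.$$
The average $G$ over the $J$ generations therefore satisfies
$$\operatorname{Var}G\le C(h^{-4}+h^{-2}\|e\|^2)/J\le C(\sigma^2+\|e\|^2).$$
Eq. 11 holds. This completes part (b) and the proof of Theorem 2. □

**Remark 3 (Any infinite variance helps).** The small-population rule uses Eq. 1 only to estimate $\mu$. For any rotation-invariant mutation law of infinite variance, $\mu/\sigma^2\to\infty$ as $\sigma\to0$, so a stage costs $o(\sigma^{-4})$ evaluations. Started at a small enough step-size, the rule satisfies Eq. 2 and has $SR_n=o(n^{-1/2})$ on $F$.

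## 5 Conclusions

The slope $-1/2$ of [1] depends on finite variance as much as on the step-size condition. With heavy tails, rare distant offspring supply most of the information, and the rate depends on how many of them the strategy can exploit.

On spheres, ranking independent offspring discards a polynomial share of this information. Large populations recover part of the loss in the exponent, and mirroring recovers all of it. On $S_\beta$, comparisons of pairs are already optimal. As $\nu$ goes from $2$ to $0$, the exponent there moves from the value $1/2$ of [1] to the unrestricted optimum $(\beta-1)/\beta$ of [12].

The exponents above $2/(2+\nu)$ rely on the spheres of [1] being exactly quadratic on all of $\mathbb R^d$. This is also why they can exceed $1$ without contradicting lower bounds for bounded domains. The strategies of Section 4 are designed for the proofs: their schedules are preset from the mutation law and, where relevant, from $\kappa$ or $\beta$.

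### Further work

We do not know whether standard self-adaptive step-size rules reach these slopes. The dependence of the constants on $d$ remains to be determined. So do the exact rates for mutations with independent heavy-tailed coordinates, whose distant offspring lie near the axes.
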